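# How far can AIC be improved? Minimax bounds for model selection in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The drift of a Brownian motion with noise level $n^{-1/2}$ can be estimated by selecting some terms of its Fourier expansion and fitting them by least squares. Suppose the coefficients lie in the Sobolev ball $\sum i^{2q}\theta_i^2\le B$, $q>1/2$, and put $M=\{(2q+1)Bn\}^{1/(2q+1)}$. We show that, over all data-dependent choices of a subset of this basis, $n$ times the minimax risk is $M-\Theta(\sqrt M)$, while $n$ times the maximum risk of AIC is $M+\Theta(\sqrt M)$. So no such rule improves the leading constant of AIC. We then find exactly how much of the second term can be removed when $(q,B)$ is only known to lie in a fixed nondegenerate rectangle $[q_1,q_2]\times[B_1,B_2]$. The smallest uniformly attainable excess over $M$ is asymptotically $\log(B_2/B_1)\{2M/(\pi(4q+1)^3)\}^{1/2}/\log M$. If $B$ ranges over $[n^{-\kappa},1]$ instead, with $0<\kappa<1$, the order $\sqrt M$ paid by AIC is unavoidable.

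**Keywords** AIC · Subset selection · Minimax constant · Second-order risk · Adaptation · White noise

## 1 Introduction

The optimality of the criterion of Akaike (1973) has mostly been studied by comparing it with the best model in a list. Shibata (1981) and Li (1987) proved asymptotic results of this kind. Kneip (1994), Birgé and Massart (2001) and Cavalier et al. (2002) gave nonasymptotic oracle inequalities, which imply optimal rates in expected loss. Chakrabarti and Ghosh (2006) took the minimax point of view. They proved that AIC followed by least squares attains the optimal rate, in probability, on every Sobolev ball with $q>1/2$, although it uses neither the smoothness nor the radius. They also showed by an example that BIC can miss this rate. We ask whether another selection rule can do better than AIC on these balls, and by how much.

We work in their model. One observes
$$dZ(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le 1,$$
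where $W$ is a standard Brownian motion. In an orthonormal basis $\{\phi_i\}$ this becomes
$$y_i=\theta_i+\epsilon_i/\sqrt n,\qquad \epsilon_i\ \text{i.i.d. } N(0,1), \tag{1}$$
with loss $\|\hat\theta-\theta\|^2$. The Sobolev ball is $E_q(B)=\{\theta:\sum i^{2q}\theta_i^2\le B\}$.

Over all estimators, the minimax constant for $E_q(B)$ is that of Pinsker (1980). It is attained adaptively by shrinkage (Efromovich and Pinsker 1984; Beran and Dümbgen 1998) and by model averaging (Peng et al. 2023). Donoho et al. (1990) compared fixed truncations with the minimax risk. Cui and Yang (2026) showed that the gap between the selection and averaging oracles is governed by coefficients near the noise level. Such comparisons do not give a lower bound for arbitrary data-dependent subsets, which can have smaller risk than every fixed model. Known lower bounds for selectors, such as those of Juditsky et al. (2008), concern the excess over the best candidate rather than the maximum risk on a ball.

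We first show that AIC attains the exact minimax constant among all rules that select a subset of $\{\phi_i\}$, even those that are not nested and know $q$ and $B$. Any improvement must therefore come in the second term of the risk. Our main result determines the best second term, with its constant, for rules that adapt over a fixed rectangle of values of $(q,B)$. It is smaller than that of AIC by a factor of order $\log n$, and this factor is lost when the range of $B$ is polynomially wide. To our knowledge these results are new.

Three ingredients are borrowed. The idea of a prior under which all selection rules have the same Bayes risk comes from the admissibility theory of Kempthorne (1984). Our upper bound for AIC is an oracle inequality of Kneip's type, combined with a calculation of the worst oracle risk. The optimal adaptive rule is built from a solution of the differential equation of Stein (1972).

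Section 2 states the theorems and Sect. 3 proves them. Section 4 gives two examples, on the role of the penalty 2 and of the basis.

## 2 Preliminaries, notations and theorems

A *selection rule* is a random set $\hat I\subset\{1,2,\dots\}$, determined by $(y_i)$ and an independent uniform variable. The associated least squares estimate is $\hat\theta_i=y_i1\{i\in\hat I\}$. The rule is *nested* if $\hat I=\{1,\dots,\hat\jmath\}$ with $1\le\hat\jmath\le n$. AIC is the nested rule with index
$$m^{\rm AIC}=\operatorname*{argmin}_{1\le j\le n}\Big\{\sum_{i=j+1}^n y_i^2+\frac{2j}{n}\Big\}.$$
Define
$$R_n(\hat I;q,B)=n\sup_{\theta\in E_q(B)}E\|\hat\theta-\theta\|^2,\qquad M=M_n(q,B)=\{(2q+1)Bn\}^{1/(2q+1)},$$
and
$$\gamma_n(q,B)=\Big\{\frac{2}{\pi(4q+1)^3}\Big\}^{1/2}\frac{\sqrt M}{\log M}.$$
Fix $1/2<q_1<q_2$, $0<B_1<B_2$ and $0<\kappa<1$, and let
$$\mathcal P=[q_1,q_2]\times[B_1,B_2],\qquad \mathcal P_n=[q_1,q_2]\times[n^{-\kappa},1].$$
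Infima over $\hat I$ run over all selection rules.

**Theorem 2.1** *Fix $q>1/2$ and $B>0$. There is $c>0$ such that, for large $n$,*
$$M-(\sqrt2+o(1))\sqrt M\le\inf_{\hat I}R_n(\hat I;q,B)\le M-c\sqrt M .$$
*The upper bound is attained by a nested rule that uses $q$ and $B$.*

**Theorem 2.2** *There is an absolute constant $C$ such that, for large $n$ and uniformly on $\mathcal P\cup\mathcal P_n$,*
$$M+\Big(\frac{2}{\sqrt{3\pi}}-o(1)\Big)\sqrt M\le R_n({\rm AIC};q,B)\le M+C\sqrt M .$$

**Theorem 2.3** (a) *We have*
$$\lim_{n\to\infty}\ \inf_{\hat I}\ \sup_{(q,B)\in\mathcal P}\frac{R_n(\hat I;q,B)-M_n(q,B)}{\gamma_n(q,B)}=\log\frac{B_2}{B_1}. \tag{2}$$
*The limit is the same if the infimum is restricted to nested rules.*

(b) *We have*
$$\liminf_{n\to\infty}\ \inf_{\hat I}\ \sup_{(q,B)\in\mathcal P_n}\frac{R_n(\hat I;q,B)-M_n(q,B)}{\sqrt{M_n(q,B)}}>0 .$$

Thus, for large $n$, one nested rule has smaller maximum risk than AIC on every ball indexed by $\mathcal P$. On $\mathcal P_n$ the excess of AIC already has the optimal order.

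*Remark 1* On the same scale, Pinsker's minimax risk is asymptotic to $\{q/(q+1)\}^{2q/(2q+1)}M$. The best fixed truncation has maximum risk
$$\min_j\{j+nB(j+1)^{-2q}\}\sim\{1+1/(2q)\}^{2q/(2q+1)}M.$$
For $q=1$ these are about $0.63M$ and $1.31M$. The selection minimax risk lies strictly between them.

*Remark 2* Randomization is only a convenience. The nested rules below use $y_1,\dots,y_n$ and one uniform variable. Replace the latter by $\Phi(\sqrt n\,y_{n^4})$, where $\Phi$ is the normal distribution function. This changes its law by $O(n^{-3/2})$ in total variation. Given that variable, the scaled risk is $O(n)$, so $R_n$ changes by $o(1)$.

## 3 Proofs

Write $p=2q$, $x_i=\sqrt n\,y_i$ and $\mu_i=\sqrt n\,\theta_i$, and multiply all losses by $n$. The ball becomes
$$\sum_i(i/M)^p\mu_i^2\le M/(p+1). \tag{3}$$
Put
$$T(t)=\sum_{i>t}\mu_i^2,\qquad r(j)=j+T(j),\qquad V(j)=\sum_{i\le j}(\epsilon_i^2-1).$$
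The model $\{1,\dots,j\}$ has risk $r(j)$ and loss $L(j)=r(j)+V(j)$. Let $r^*=\min_{1\le j\le n}r(j)$ and $D(j)=r(j)-r^*$. We write $b_-=\max(-b,0)$, and $\varphi$ for the normal density. Throughout, $n$ is large. Constants $c,C$ and remainder terms are uniform in $\mu$ and over the parameter set under discussion.

We use the following form of the central limit theorem. Consider finite sums
$$X_n=\sum c_i(2\mu_i\epsilon_i+\epsilon_i^2-1),\qquad Y_n=\sum c_i'(\epsilon_i^2-1). \tag{4}$$
If $\max_i(|c_i|+|c_i'|)\to0$ and the covariance matrix converges, then $(X_n,Y_n)$ is asymptotically normal with the limiting covariance. Indeed, with $\iota=\sqrt{-1}$,
$$\log Ee^{\iota a\epsilon+\iota b(\epsilon^2-1)}=-\tfrac12\log(1-2\iota b)-\iota b-\frac{a^2}{2-4\iota b}=-\Big(\frac{a^2}2+b^2\Big)(1+O(|b|)).$$
Bounded second moments supply the uniform integrability needed when we pass to limits below.

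### Proof of Theorem 2.1

**Step 1.** We begin with the lower bound.

**Lemma 3.1** *Let $\mu_1,\dots,\mu_d$ be i.i.d. $N(0,1)$ and let $\mu_i=0$ for $i>d$. For every selection rule, the loss on the first $d$ coordinates has the $\chi^2_d$ distribution. Hence the total loss $\ell$ satisfies, for every event $A$,*
$$E\{(\ell-d)1_A\}\ge-\{2dP(A)P(A^c)\}^{1/2}. \tag{5}$$

*Proof* The variables $e_i=\mu_i-x_i/2$, $i\le d$, are i.i.d. $N(0,1/2)$ and independent of $(x,\hat I)$. The error in coordinate $i$ is $e_i\pm x_i/2$, with the sign determined by $\hat I$. By symmetry of the $e_i$, the conditional law of the sum of squares does not depend on the signs. The sum therefore has the law of $\sum_{i\le d}(e_i+x_i/2)^2=\sum_{i\le d}\mu_i^2$. Applying the Cauchy–Schwarz inequality to its covariance with $1_A$ gives (5). □

Take $d=\lfloor M\rfloor$ and let $A$ be the event (3). The central limit theorem gives $P(A)\to1/2$. So
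$$R_n(\hat I;q,B)\ge E(\ell\mid A)\ge d-(1+o(1))\sqrt{2d}.$$

**Step 2.** A cut-off drawn independently of the data already attains the first term.

**Lemma 3.2** *Let $U$ be uniform on $(0,1)$ and let $\tau=\lceil MU^{1/p}\rceil$. Under (3), for every $t\ge1$,*
$$Er(\tau)+(t-1)T(tM)\le M+1. \tag{6}$$
*In particular $r^*\le M+1$.*

*Proof* Let $k_i=P(\tau<i)=\min\{1,((i-1)/M)^p\}$. Then $Er(\tau)=E\tau+\sum k_i\mu_i^2$ and $E\tau\le Mp/(p+1)+1$. Since $p\ge1$, we have $k_i+(t-1)1\{i>tM\}\le(i/M)^p$. Now use (3). □

**Step 3.** We improve this cut-off by a multiple of $\sqrt M$. Put $\psi_i=k_i(1-k_i)/2$. The sequences $k_i\pm\psi_i$ are nondecreasing from 0 to 1, so they equal $P(\tau^\pm<i)$ for random indices $1\le\tau^\pm\le\lceil M\rceil$. Define
$$\alpha=E\tau+\sum_{i\le2M}k_i\mu_i^2-M-1,\qquad \beta=\sum\psi_i(\mu_i^2-1),\qquad z=\alpha/2-\beta .$$
By (6) with $t=2$, we have $\alpha\le-2T(2M)$.

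Let $\hat z$ be obtained from $z$ by replacing each $\mu_i^2$ by $x_i^2-1$. Select $\tau^+$ if $\hat z>0$, and $\tau^-$ otherwise. With $Y=\sum\psi_i(\epsilon_i^2-1)$, the risk minus $(M+1)$ equals
$$\alpha+T(2M)+E\{(\beta-Y)\operatorname{sign}\hat z\}\le-zE\operatorname{sign}\hat z-E(Y\operatorname{sign}\hat z). \tag{7}$$
The inequality uses $\beta=\alpha/2-z$ and $\alpha+|\alpha|/2+T(2M)\le0$.

We have
$$\hat z-z=\tfrac12\sum_{i\le2M}k_i^2(2\mu_i\epsilon_i+\epsilon_i^2-1)$$
and $\sum k_i\mu_i^2\le M$. So $\operatorname{Var}\hat z$, $\operatorname{Var}Y$ and $\operatorname{Cov}(\hat z,Y)$ all lie between $cM$ and $CM$.

Take any sequence of points in the balls. Pass to a subsequence on which these three quantities, divided by $M$, converge, and on which $z/\sqrt M\to b\in[-\infty,\infty]$. Call the first and third limits $v^2>0$ and $w>0$. If $b$ is finite, the right side of (7) divided by $\sqrt M$ tends, by (4), to
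$$-b\{2\Phi(b/v)-1\}-(2w/v)\varphi(b/v)<0 .$$
If $b$ is infinite, it tends to $-\infty$ by Chebyshev's inequality. Applied to nearly worst points, this gives $\limsup(R_n-M)/\sqrt M<0$. □

### Proof of Theorem 2.2

Put $H(j)=\sum_{j<i\le n}\mu_i\epsilon_i$ and
$$S(j)=r(j)+2H(j)-V(j).$$
Up to a term free of $j$, this equals $\sum_{i\le j}(2-x_i^2)$. Thus AIC minimizes $S$, and differences of values of $S$ are observable.

**Lemma 3.3** *There is a random variable $\xi\ge0$, with $E\xi^k\le C_k$ for absolute constants $C_k$ and all $k\ge1$, such that*
$$|L(j)-r(j)|\vee|S(j)-r(j)|\le\xi\,\{M+r(j)\}/\sqrt M,\qquad 1\le j\le n. \tag{8}$$

*Proof* Take $\xi=\sqrt M\max_j(|V(j)|+2|H(j)|)/(M+r(j))$. For $l\ge0$, consider the indices with $2^lM\le M+r(j)<2^{l+1}M$. For these, both $j$ and $\operatorname{Var}H(j)$ are at most $2^{l+1}M$. Apply Doob's inequality to $V$, and to $H$ in reverse order, together with the usual moment bounds for independent sums. For $k\ge2$, the maximum of the numerator over these indices then has $L_k$ norm at most $C_k(2^lM)^{1/2}$. The resulting bounds $C_k2^{-l/2}$ are summable. □

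Let $\Omega=\{\xi\le M^{1/4}\}$. Since $M\ge n^c$, the probability of $\Omega^c$ is smaller than every power of $1/n$. A nested rule has loss at most $\sum_{i\le n}\epsilon_i^2+nB$, so $\Omega^c$ contributes $o(1)$ to its risk.

On $\Omega$, (8) and $r^*\le2M$ give
$$|L(j)-r(j)|\vee|S(j)-r(j)|\le3\xi\sqrt M+D(j)/2. \tag{9}$$
Hence $D(m^{\rm AIC})\le12\xi\sqrt M$ on $\Omega$, and
$$|\min S-r^*|\le3\xi\sqrt M,\qquad |V(m^{\rm AIC})|\le9\xi\sqrt M,\qquad L(m^{\rm AIC})\le r^*+21\xi\sqrt M. \tag{10}$$
With $r^*\le M+1$, this proves the upper bound.

For the lower bound, take $d=\lfloor M\rfloor-1$ and $\mu_i=1\{i\le d\}$. Then (3) holds and $r(j)=\max(j,d)$. The risk of AIC is at least $d+EV(m^{\rm AIC})$.

Beyond $d$, the increments of $S$ are i.i.d. with mean 1. So the minimum of $S(j)-S(d)$ over $j\ge d$, and the distance of its location from $d$, are $O_p(1)$. Up to $d$, the increments of $S$ have mean 0, variance 6, and covariance $-2$ with those of $V$. Donsker's theorem therefore gives
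$$V(m^{\rm AIC})/\sqrt d\ \Rightarrow\ -\tfrac13\min_{[0,1]}W_1+W_2(\operatorname{argmin}W_1),$$
where $W_1,W_2$ are independent centred Brownian motions and $\operatorname{Var}W_1(1)=6$. The limit has mean $(\sqrt6/3)\sqrt{2/\pi}=2/\sqrt{3\pi}$. The means converge by (10) and the bound on $P(\Omega^c)$. The argument applies along any sequence of parameter values, which gives uniformity. □

### Proof of Theorem 2.3

Step 1 proves both lower bounds. Steps 2–6 prove the upper bound in (a) with a nested rule. Put $\Lambda=\log(B_2/B_1)$.

**Step 1.** The prior of Lemma 3.1 does not depend on the smoothness, so we can use it for two values of $p$ at once. Let $(p',B')$ and $(p'',B'')$ both have $M=d$, an integer. Draw $\mu$ from that prior and set
$$\zeta'=\sum_{i\le d}(i/d)^{p'}(\mu_i^2-1),\qquad B'(\mu)=n^{-1}\sum_i i^{p'}\mu_i^2 .$$
Define $\zeta''$ and $B''(\mu)$ in the same way. For a number $e\in[0,1]$,
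$$B'(\mu)/B'=1+(p'+1)(\zeta'+e)/d .$$
The point $\mu$ belongs to the ball with parameters $(p',B'(\mu))$. By concavity of $t^{1/(p'+1)}$, this ball has $M\le d+1+\zeta'$. The same holds with double primes.

Let $A=\{|\zeta'|\vee|\zeta''|\le d^{3/4}\}$, so that $P(A^c)=O(d^{-1/2})$. On $A$, the two random radii are within a factor $1+O(d^{-1/4})$ of $B'$ and $B''$. Given a rule, let $\rho$ be the supremum of $R_n-M$ over all the balls arising from $\mu\in A$. Its risk at $\mu\in A$ is at most $d+1+\rho+\min(\zeta',\zeta'')$.

Integrate this over $A$ and use (5). We have $E\min(\zeta',\zeta'')=-\frac12E|\zeta'-\zeta''|$, and $A^c$ contributes $O(d^{1/4})$ to this expectation. Therefore
$$\rho P(A)\ge\tfrac12E|\zeta'-\zeta''|-O(d^{1/4}). \tag{11}$$

For (a), fix $p_0\in(2q_1,2q_2)$ and $B_1<B'<B''<B_2$. Put $d=\lfloor M_n(p_0/2,B')\rfloor$. Let $p'$ and $p''$ solve $d^{p+1}/(p+1)=nB'$ and $d^{p+1}/(p+1)=nB''$, respectively. Both tend to $p_0$, and
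$$\delta:=p''-p'\sim\log(B''/B')/\log d .$$
Since $(t^{p'}-t^{p''})/\delta\to-t^{p_0}\log t$ uniformly on $(0,1]$, the difference $\zeta'-\zeta''$ is asymptotically normal, with variance asymptotic to
$$2\delta^2d\int_0^1t^{2p_0}\log^2t\,dt=\frac{4\delta^2d}{(2p_0+1)^3}.$$
So (11) gives $\rho\ge(1+o(1))\log(B''/B')\,\gamma_n(p_0/2,B')$. All the balls involved are indexed by $\mathcal P$, and their values of $\gamma_n$ are $(1+o(1))\gamma_n(p_0/2,B')$. Letting $B'\downarrow B_1$ and $B''\uparrow B_2$ proves the lower bound in (2).

For (b), take $p'=2q_1$, $d=\lfloor M_n(q_1,n^{-\kappa/2})\rfloor$ and $p''=p'+\min(\kappa/4,2q_2-2q_1)$. Then $B'\sim n^{-\kappa/2}$ and $B'\le B''\le Cn^{-\kappa/4}$, so all the balls are indexed by $\mathcal P_n$. They have $M\sim d$. Now $E|\zeta'-\zeta''|\ge c\sqrt d$, and (11) proves (b).

**Step 2.** We construct the rule. The next lemma supplies its response to the data.

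**Lemma 3.4** *For every $\eta>0$ there is a bounded Lipschitz function $F$, equal to $1\{b<0\}$ for large $|b|$, with the following property. If $g$ is the $N(0,6)$ density and $G=F*g$, then*
$$\mathcal TG(b):=b_-+bG(b)-2G'(b)\le\pi^{-1/2}+\eta\qquad\text{for all }b. \tag{12}$$

*Proof* The number $\pi^{-1/2}$ is the mean of $b_-$ under $N(0,2)$. Hence
$$G_0(b)=\tfrac12e^{b^2/4}\int_{-\infty}^b(t_--\pi^{-1/2})e^{-t^2/4}dt$$
is bounded and $C^1$, and it solves Stein's equation $\mathcal TG_0=\pi^{-1/2}$.

Let $0\le\chi\le1$ be smooth, compactly supported and equal to 1 near 0. Put $G_1=\chi G_0+(1-\chi)1\{b<0\}$. Then
$$\mathcal TG_1=\chi\pi^{-1/2}-2\chi'(G_0-1\{b<0\}),$$
which is at most $\pi^{-1/2}+\eta/2$ if $\sup|\chi'|$ is small enough.

Let $F_1$ be smooth and equal to $1\{b<0\}$ for $|b|\ge1$. The function $G_1-F_1*g$ and its derivative are continuous and decay at a Gaussian rate. So it can be approximated by Schwartz functions in the norm $\|h\|=\sup_b(|bh(b)|+2|h'(b)|)$.

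Schwartz functions with compactly supported Fourier transform are dense in the Schwartz space. Each has the form $h*g$ with $h$ a Schwartz function, and $h$ can in turn be approximated in that space by elements of $C_c^\infty$. Thus some $F_2\in C_c^\infty$ has $\|G_1-(F_1+F_2)*g\|\le\eta/2$. Take $F=F_1+F_2$. □

Fix $\eta$ and $F$. From now on, constants may depend on $F$. Let $\mathcal M$ be the interval of values of $M_n$ on $\mathcal P$. For $m\in\mathcal M$, define $p(m)>0$ by $m^{p(m)+1}=(p(m)+1)B_2n$. Differentiation shows that, for $(q,B)\in\mathcal P$,
$$0\le p(M)-p\le\frac{\Lambda}{\log M-1},\qquad \Big|\frac{dp(m)}{dm}\Big|\le\frac{C}{m\log m}. \tag{13}$$
Put $K=\sqrt{\log n}$, $\lambda=\log\log n$, and
$$a(m)=\frac{\Lambda}{p(m)(\log m-1)},\qquad \sigma^2(m)=\frac{2p(m)^2m}{(2p(m)+1)^3},$$
$$s(u)=\min\{\log(1/u),\lambda\}-1+e^{-\lambda},\qquad \tau_m(u)=\lceil mu^{1/p(m)}\rceil,\qquad 0<u<1 .$$
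Note that $\int_0^1s=0$ and $|s|\le\lambda$. For a function $f$ on $\{1,\dots,n\}$, let
$$\mathcal A_mf=\int_0^1f(\tau_m(u))\,du,\qquad \mathcal C_mf=\int_0^1f(\tau_m(u))s(u)\,du .$$

The rule is as follows.

1. Let $\hat m$ be the point of $\mathcal M$ nearest to $\frac12\max\{j\le n:S(j)-\min S\le j/2\}$.
2. If $\mathcal A_{\hat m}S-\min S>K\sqrt{\hat m}$, select $m^{\rm AIC}$.
3. Otherwise draw $U$ from the density $1+a(\hat m)F(\mathcal C_{\hat m}S/\sigma(\hat m))\,s(u)$ and select $\tau_{\hat m}(U)$.

Only differences of values of $S$ are used. The density lies between 0 and 2, because $a(m)\lambda\to0$.

Let $\bar L$ be the expected loss of this rule given the data. It equals either $L(m^{\rm AIC})$ or $L^\sharp(\hat m)$, where
$$L^\sharp(m)=\mathcal A_mL+a(m)F(\mathcal C_mS/\sigma(m))\,\mathcal C_mL .$$
Fix $(q,B)\in\mathcal P$ and $\mu$ satisfying (3). We omit the argument or subscript $m$ from $a,\sigma,\mathcal A,\mathcal C$ when $m=M$. Since $a\sigma\pi^{-1/2}\sim\Lambda\gamma_n(q,B)$ and $\eta$ is arbitrary, it suffices to prove
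$$E\bar L\le M+a\sigma\{\pi^{-1/2}+\eta+o(1)\}. \tag{14}$$

**Step 3.** We dispose of the points with small oracle risk. On $\Omega$, (8) gives $S(j)\ge j(1-\xi/\sqrt M)-\xi\sqrt M$, while $\min S\le M+1+3\xi\sqrt M$. Hence
$$\hat m\le M+C(1+\xi)\sqrt M\le2M. \tag{15}$$
If AIC is not selected, (9) and (10) imply $\mathcal A_{\hat m}D\le C(K+\xi)\sqrt M$. The density of $U$ is at most 2. So, whichever branch is taken,
$$\bar L\le r^*+C(K+\xi)\sqrt M\qquad\text{on }\Omega. \tag{16}$$
Thus $E\bar L\le r^*+C_1K\sqrt M$ for a constant $C_1$. This proves (14) unless
$$r^*>M-C_1K\sqrt M, \tag{17}$$
which we assume from now on.

**Step 4.** We bound the cost of using $p(M)$ in place of $p$. By (6) and (17),
$$ED(\tau)\le CK\sqrt M,\qquad T(3M/2)\le CK\sqrt M. \tag{18}$$
Let $h=1-p/p(M)$, which lies in $[0,a]$ by (13). The index $\tau$ of Lemma 3.2 has the law of $\tau_M(U')$, where $U'$ has density $(1-h)u^{-h}$. This density is at least $1/2$, so
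$$\mathcal AD\le CK\sqrt M. \tag{19}$$
From $u^{-h}\ge1+h\min\{\log(1/u),\lambda\}$ we also get
$$(1-h)u^{-h}\ge1+hs(u)-ae^{-\lambda}-a^2\lambda .$$
Multiply by $D(\tau_M(u))\ge0$ and integrate. Note that $K(e^{-\lambda}+a\lambda)\to0$ and $Er(\tau)\le M+1$. With $b=\mathcal Cr/\sigma=\mathcal CD/\sigma$, this gives
$$\mathcal Ar\le M+a\sigma\{b_-+o(1)\}. \tag{20}$$

**Step 5.** We show that estimating $M$ and switching to AIC cost a negligible amount:
$$E\bar L\le EL^\sharp(M)+o(a\sigma). \tag{21}$$

Work first on $\Omega_1=\{\xi\le\sqrt K\}\subset\Omega$. Let $\Delta=C_2K\sqrt M$ and $j=\lceil2M-2\Delta\rceil$. By (8), (10), (17) and (18),
$$S(j)-\min S\le j-M+CK\sqrt M,$$
with $C$ not depending on $C_2$. This is at most $j/2$ if $C_2$ is large. Together with (15), we obtain $|\hat m-M|\le\Delta$.

For $m\in\mathcal M$ with $|m-M|\le\Delta$, and any $f$, we claim that
$$|(\mathcal A_m-\mathcal A)f|+|(\mathcal C_m-\mathcal C)f|\le\frac{C\lambda\Delta}{M}\Big\{\mathcal A|f|+\max_{|j-M|\le\Delta+1}|f(j)|\Big\}. \tag{22}$$
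To see this, put $u_m(t)=(t/m)^{p(m)}$, so that
$$\mathcal C_mf=\int_0^mf(\lceil t\rceil)\,s(u_m(t))\,u_m'(t)\,dt,$$
and similarly for $\mathcal A_m$ without the factor $s$. There are three ranges of $t$.

- For $1\le t\le\min(m,M)$, (13) shows that $\log u_m(t)$ and $\log u_m'(t)$ differ from their values at $m=M$ by $O(\Delta/M)$. Also, $s$ is 1-Lipschitz in $\log u$.
- The range $t<1$ contributes $f(1)s(u_m(1))u_m(1)$, since $s$ is constant on $(0,e^{-\lambda}]$. The preceding estimate at $t=1$ covers this term.
- Between $m$ and $M$, both derivatives $u_m'$ and $u_M'$ are $O(1/M)$.

This proves (22).

Each integer $i\in[M-2M^{3/4},M-M^{3/4}]$ has weight at least $c/M$ in $\mathcal A$. By (19), one of them has $D(i)\le CKM^{3/4}$. Since $D(j)\le D(i)+j-i$ for $j\ge i$, we have $D(j)\le CKM^{3/4}$ whenever $|j-M|\le\Delta+1$.

Apply (22) to $f=L-r^*$ and $f=S-r^*$. By (9), both satisfy $|f|\le\frac32D+3\xi\sqrt M$, so the right side of (22) is $O(\lambda K^2M^{1/4})$. Moreover $|\mathcal CL|+|\mathcal CS|\le C\lambda K\sqrt M$, and the ratios $a(\hat m)/a$ and $\sigma(\hat m)/\sigma$ are $1+O(\Delta/M)$. As $F$ is bounded and Lipschitz,
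$$|L^\sharp(\hat m)-L^\sharp(M)|+|\mathcal A_{\hat m}S-\mathcal AS|\le M^{1/3}\qquad\text{on }\Omega_1. \tag{23}$$

Suppose AIC is selected on $\Omega_1$. By (8) and (19), $|\mathcal AS-\mathcal AL|\le C\xi\sqrt M$. So (10) and (23) give
$$L(m^{\rm AIC})\le\min S+24\xi\sqrt M\le\mathcal AL-K\sqrt{\hat m}+C\sqrt{KM}\le\mathcal AL-\tfrac12K\sqrt M .$$
This is at most $L^\sharp(M)$, because $|L^\sharp(M)-\mathcal AL|\le Ca\lambda K\sqrt M$ and $a\lambda\to0$. In both branches, therefore, $\bar L\le L^\sharp(M)+M^{1/3}$ on $\Omega_1$.

It remains to treat the complement of $\Omega_1$. Since $L^\sharp(M)$ is an average of the losses $L(j)$, it is nonnegative, and by (9) it is at least $r^*-3\xi\sqrt M$ on $\Omega$. By (16), the contribution of $\Omega_1^c$ to $E\{\bar L-L^\sharp(M)\}$ is at most
$$C\sqrt M\,E\big[(K+\xi)1\{\xi>\sqrt K\}\big]+o(1).$$
By Lemma 3.3 this is $o(\sqrt M/\log n)$, which proves (21).

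**Step 6.** Finally we evaluate $EL^\sharp(M)$. Let
$$\Psi(v)=\int_v^1s(u)\,du,\qquad v_i=\min\{1,((i-1)/M)^{p(M)}\},\qquad \psi_i=\Psi(v_i).$$
Since $\tau_M(u)\ge i$ exactly when $u>v_i$, we have $\mathcal CS=\sigma(b+X)$ and $\mathcal CL=\sigma(b+Y)$, where
$$X=-\frac1\sigma\sum\psi_i(2\mu_i\epsilon_i+\epsilon_i^2-1),\qquad Y=\frac1\sigma\sum\psi_i(\epsilon_i^2-1).$$
As $\Psi(v)\to v\log v$ uniformly, a Riemann sum gives $\sum\psi_i^2\sim\sigma^2$. Next, $\int_v^12\Psi s=\Psi(v)^2$ and $\Psi(0)=0$. So, by (19),
$$\Big|\sum\psi_i^2(1-\mu_i^2)\Big|=\Big|\int_0^1D(\tau_M(u))\,2\Psi(u)s(u)\,du\Big|\le C\lambda K\sqrt M=o(\sigma^2).$$
Hence $\operatorname{Var}X\to6$, $\operatorname{Var}Y\to2$ and $\operatorname{Cov}(X,Y)\to-2$, and (4) applies. By (20),
$$EL^\sharp(M)\le M+a\sigma\big[b_-+E\{(b+Y)F(b+X)\}+o(1)\big]. \tag{24}$$

Consider any sequence of parameters and points satisfying (3) and (17). Pass to a subsequence on which $b$ converges in $[-\infty,\infty]$.

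If the limit $b_0$ is finite, Gaussian integration by parts shows that the bracket in (24) tends to $\mathcal TG(b_0)$. By (12), this is at most $\pi^{-1/2}+\eta$.

If the limit is infinite, Chebyshev's inequality gives $F(b+X)=1\{b<0\}$ outside an event of probability $O(b^{-2})$. Since $b_-+b1\{b<0\}=0$ and $EY=0$, the bracket tends to 0.

Together with (21), this proves (14), and hence the theorem. □

## 4 Discussion

*An example showing that the penalty 2 is needed.* Replace $2j/n$ in AIC by $\omega j/n$, with $\omega>0$ fixed. For $v>0$, let $\mu_i^2=v$ for $i\le d=\lfloor v^{-1/(p+1)}M\rfloor-1$, and let $\mu_i=0$ afterwards. This point satisfies (3). The criterion has increments $\omega-x_i^2$, with mean $\omega-1-v$ for $i\le d$.

If $\omega>2$, choose $1<v<\omega-1$. The drift is positive throughout, so the selected index is $O_p(1)$. The risk is then at least $(1-o(1))v^{p/(p+1)}M$. If $\omega<2$, choose $\max(0,\omega-1)<v<1$. The selected index is at least $d-O_p(1)$, and the risk is at least $(1-o(1))v^{-1/(p+1)}M$. Both constants exceed 1. So 2 is the only constant penalty that attains the minimax constant.

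*An example showing that the basis matters.* The lower bound of Theorem 2.1 fails if the rule may use another orthonormal basis, chosen according to $n$, $q$ and $B$. Take $k_i$ from Lemma 3.2 and let $J=\{i:M/3<i\le M/2\}$. Choose a constant $\eta>0$ with $\eta\le k_i\le1-\eta$ on $J$. Pair each $i\in J$ with a distinct index $i'>N\ge 2M$, and rotate the pair $(\phi_i,\phi_{i'})$ through an angle $t$.

Keep $\phi_i\cos t+\phi_{i'}\sin t$ with probability $1-k_i-\eta\operatorname{sign}(x_ix_{i'})$, and discard its partner. Keep each unrotated $\phi_i$ with probability $1-k_i$. If all $\mu_{i'}$ vanish, keeping a rotated vector changes the loss by $(\epsilon_i\cos t+\epsilon_{i'}\sin t)^2-\mu_i^2\cos^2t$. By Lemma 3.2, the risk is then at most
$$M+1+\sin^2t\sum_{i\in J}\mu_i^2-4\eta\varphi(0)\sin2t\sum_{i\in J}\varphi(\mu_i).$$
By (3), the first sum is at most $3^pM$. So at least half of the $|\mu_i|$, $i\in J$, are bounded by a constant, and the second sum is at least $cM$. A small fixed $t>0$ gives risk at most $(1-c')M$. For fixed $n$, the $\mu_{i'}$ tend to 0 uniformly on the ball as $N\to\infty$. By continuity, the maximum risk is at most $(1-c'/2)M$ for large $N$.

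*What remains open.* Theorems 2.1, 2.2 and 2.3(b) determine the order of the $\sqrt M$ terms but not their exact constants. Also, the rule of Theorem 2.3(a) improves on the maximum risk of AIC over each ball in the rectangle. We do not claim that it improves the risk at every $\theta$, or at moderate sample sizes.
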